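# A counting proof for the largest stratum of independence triplets with a fixed separating set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence triplets that share a separating set fall into strata, according to the number of variables in their first two arguments. Van der Gaag, Baioletti and Bolt showed that, when $m \geq 2$ variables lie outside the separating set, the set of all such unordered triplets has a largest stratum at index $k = \lfloor \frac{2}{3}m + \frac{2}{3} \rfloor$. Their proof analyses the ratio of consecutive cardinalities for each residue of $m$ modulo 3. In this paper, we obtain the result from a single double count in the manner of Sperner, without using a formula for these cardinalities. The same count shows that a non-redundant set of triplets with this fixed separating set has at most $\binom{m}{k}(2^{k-1}-1)$ members, which is the tight bound that these authors conjectured.

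*Keywords:* Independence relations; Non-redundant triplet sets; Stratification; Double counting; Sperner property

## 1. Introduction

A semi-graphoid independence relation is usually too large to be listed, and is described instead by a small set of statements, or triplets, from which the others can be derived. Studený [7] proposed to retain only triplets that are maximal in a derivational order, and Baioletti, Busanello and Vantaggi [1] developed this approach using the order of g-inclusion. The resulting algorithms maintain a non-redundant set of triplets, whose size strongly affects their cost.

Van der Gaag, Baioletti and Bolt [8] organised such sets in a lattice indexed by separating sets, and asked how large a non-redundant set at one lattice element can be. They divided the triplets at an element into strata, each of which is non-redundant, and identified the largest stratum [8, Proposition 4]. We take this proposition as the main theorem of their paper; their other formal results have short, direct proofs. Its proof, which is the only earlier one that we know of, writes the ratio of consecutive cardinalities as an explicit function and shows that this function decreases. It then estimates the function at two points for each of the three residues modulo 3, with two small cases set apart. The authors further conjectured that no non-redundant set at the lattice element is larger than the largest stratum [8, Conjecture 5].

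In this paper, we prove the proposition in full by counting the ways to add a variable to a triplet and the ways to delete one. The argument needs no explicit cardinalities, no estimates of exponential terms and no distinction by residues. Applied to subsets of the strata, it also proves the conjectured bound.

The technique is classical. Counting between adjacent levels, and moving a family of incomparable elements towards the largest level, are both taken from Sperner's proof of his theorem on subsets [6]. Baker [2] generalised that theorem to graded orders in which the numbers of upper and lower neighbours are constant on each level. Ordered pairs of disjoint, possibly empty sets correspond to the faces of a cube, for which Metropolis, Rota, Strehl and White [5] constructed a partition into chains. Falgas-Ravry [4] used Sperner's counting in an order without constant numbers of neighbours, obtaining a bound up to a constant factor. For triplets, the number of lower neighbours is not constant on a level either. Our contribution is the observation that it varies by at most one, which is little enough for the count to give the exact answer.

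The paper is organised as follows. Section 2 fixes our notation. Section 3 locates the largest stratum and then proves the conjectured bound. Section 4 contains our concluding observations.

## 2. Preliminaries

We fix a finite set of variables $V$ and a *separating set* $C \subseteq V$, and write $m = |V \setminus C|$. We assume throughout that $m \geq 2$. A *triplet* with separating set $C$ is a statement $\langle A, B \mid C\rangle$ in which $A$ and $B$ are disjoint, non-empty subsets of $V \setminus C$. We call $A$ and $B$ the *sides* of the triplet, and $|A \cup B|$ its *size*. As in the results of [8] under study, triplets are *unordered*, that is, $\langle A, B \mid C\rangle$ and $\langle B, A \mid C\rangle$ are identified.

For triplets with the same separating set, g-inclusion [1] takes the following form.

**Definition 1.** The triplet $\theta = \langle A, B \mid C\rangle$ is *g-included* in $\tau = \langle A', B' \mid C\rangle$, written $\theta \sqsubseteq \tau$, if $A \subseteq A'$ and $B \subseteq B'$, or if $A \subseteq B'$ and $B \subseteq A'$. A set of triplets is *non-redundant* if none of its members is g-included in a different member.

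For ordered triplets, non-redundancy also forbids the presence of both $\langle A, B \mid C\rangle$ and $\langle B, A \mid C\rangle$. Identifying the two therefore does not change the cardinality of a non-redundant set.

**Definition 2.** Let $K_C$ be the set of all unordered triplets with separating set $C$. For $i = 2, \ldots, m$, the *stratum* $K_C^i$ consists of the members of $K_C$ of size $i$.

The relation $\sqsubseteq$ is transitive, and if $\theta \sqsubseteq \tau$ with $\theta \neq \tau$, then $\theta$ has smaller size than $\tau$. Every stratum is thus non-redundant, as noted in [8, Proposition 3].

Finally, we let

$$k = \left\lfloor \tfrac{2}{3}m + \tfrac{2}{3} \right\rfloor = \left\lceil \tfrac{2}{3}m \right\rceil ,$$

so that $2 \leq k \leq m$. For an integer $i$, we have $i < k$ precisely when $3i < 2m$, that is, when $i < 2(m-i)$. Since both sides of the last inequality are integers,

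$$2(m-i) \geq i+1 \ \text{ if } i < k, \qquad\qquad 2(m-i) \leq i \ \text{ if } i \geq k. \tag{1}$$

## 3. Strata and non-redundant triplet sets

We first compare entire strata, and then apply the same comparison to their subsets.

### 3.1. Locating the largest stratum

We say that $\theta \in K_C^i$ and $\tau \in K_C^{i+1}$ are *linked* if $\tau$ is obtained by adding one variable to a side of $\theta$; note that $\theta \sqsubseteq \tau$ in this case. Counting links yields the following proposition, which includes Proposition 4 of [8].

**Proposition 1.** *Let $|V \setminus C| = m \geq 2$ and $k = \lfloor \frac{2}{3}m + \frac{2}{3} \rfloor$. Then*

$$|K_C^2| \leq \cdots \leq |K_C^k| \geq \cdots \geq |K_C^m| .$$

*In particular, $|K_C^k| \geq |K_C^i|$ for all $i = 2, \ldots, m$.*

**Proof.** Let $2 \leq i < m$. We count the links between $K_C^i$ and $K_C^{i+1}$ from both ends.

- **(a)** *A triplet in $K_C^i$ is linked to exactly $2(m-i)$ triplets in $K_C^{i+1}$.* Any of the $m-i$ unused variables can be added to either side. The results are distinct, because the two sides are disjoint and non-empty.
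- **(b)** *A triplet in $K_C^{i+1}$ is linked to $i$ or $i+1$ triplets in $K_C^i$.* Any of the $i+1$ variables in its sides can be deleted, with distinct results, unless that variable forms a side by itself. As $i+1 \geq 3$, at most one variable does so.

Hence

$$i \cdot |K_C^{i+1}| \;\leq\; 2(m-i) \cdot |K_C^i| \;\leq\; (i+1) \cdot |K_C^{i+1}| . \tag{2}$$

If $i < k$, then $2(m-i) \geq i+1$ by (1), and the right-hand inequality gives $|K_C^i| \leq |K_C^{i+1}|$. If $i \geq k$, then $2(m-i) \leq i$, and the left-hand inequality gives $|K_C^{i+1}| \leq |K_C^i|$. □

The count also shows when the largest stratum is unique. The right-hand inequality of (2) is always strict, since some triplet in $K_C^{i+1}$ has a singleton side. The left-hand inequality is strict for $i \geq 3$, since some triplet in $K_C^{i+1}$ then has no singleton side. For $m \geq 4$ we have $k \geq 3$, so all inequalities between consecutive strata in the proposition are strict. For $m = 3$, the two strata have three triplets each.

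We illustrate the argument on the variable set used in [8, Example 3].

**Example 1.** Let $V = \{p,q,r,s,t\}$ and $C = \varnothing$, so that $m = 5$ and $k = 4$. We write $pq$ for $\{p,q\}$, and so on. The triplet $\langle pq, r \mid \varnothing\rangle$ is linked to four triplets of size 4:

$$\langle pqs, r \mid \varnothing\rangle, \quad \langle pq, rs \mid \varnothing\rangle, \quad \langle pqt, r \mid \varnothing\rangle, \quad \langle pq, rt \mid \varnothing\rangle .$$

The first of these is linked to three triplets of size 3, as $r$ cannot be deleted, and the second is linked to four. The strata of index $2, 3, 4, 5$ have $10, 30, 35, 15$ members, respectively, and for $i = 2, 3, 4$ the inequalities (2) read

$$60 \leq 60 \leq 90, \qquad 105 \leq 120 \leq 140, \qquad 60 \leq 70 \leq 75 . \qquad \square$$

### 3.2. Bounding all non-redundant triplet sets

Properties (a) and (b) concern individual triplets, and therefore apply to any part of a stratum. For $S \subseteq K_C^i$, let $S^{+}$ be the set of triplets in $K_C^{i+1}$ linked to some member of $S$. For $T \subseteq K_C^{i+1}$, let $T^{-}$ be the set of triplets in $K_C^i$ linked to some member of $T$.

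**Lemma 2.** *Let $2 \leq i < m$, $S \subseteq K_C^i$ and $T \subseteq K_C^{i+1}$. Then:*

- *if $i < k$, then $|S^{+}| \geq |S|$;*
- *if $i \geq k$, then $|T^{-}| \geq |T|$.*

**Proof.** By (a) and (b), counting the links between $S$ and $S^{+}$ gives $2(m-i)\,|S| \leq (i+1)\,|S^{+}|$. Counting those between $T$ and $T^{-}$ gives $i\,|T| \leq 2(m-i)\,|T^{-}|$. Both claims now follow from (1). □

Before turning to Conjecture 5 of [8], we address its wording. As printed, it bounds the non-redundant subsets of an arbitrary set $J_C \subseteq K_C$ by the cardinality of $J_C \cap K_C^k$. Read literally, this fails when $J_C$ consists of one triplet outside $K_C^k$. The discussion surrounding the conjecture makes clear that the intended bound is $|K_C^k| = \binom{m}{k}(2^{k-1}-1)$. We prove this bound by Sperner's replacement argument [6].

**Proposition 3.** *Let $|V \setminus C| = m \geq 2$ and $k = \lfloor \frac{2}{3}m + \frac{2}{3} \rfloor$. Then the maximum cardinality of a non-redundant set of triplets with the fixed separating set $C$ is*

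$$|K_C^k| = \binom{m}{k} \cdot (2^{k-1}-1).$$

**Proof.** A member of $K_C^k$ is specified by choosing $k$ of the $m$ variables and splitting them into two unordered, non-empty sides, which can be done in $\binom{m}{k} \cdot \frac{1}{2}(2^k - 2)$ ways. Since $K_C^k$ is non-redundant, the stated number is attained.

Now let $J \subseteq K_C$ be non-empty and non-redundant. Suppose that the smallest size $i$ occurring in $J$ satisfies $i < k$. We put $S = J \cap K_C^i$ and

$$J' = (J \setminus S) \cup S^{+} .$$

Consider $\tau \in S^{+}$ and $\sigma \in J \setminus S$. We cannot have $\tau \sqsubseteq \sigma$, since $\tau$ g-includes some member of $S$, which would then be g-included in $\sigma$. In particular, $\tau \neq \sigma$. Nor can we have $\sigma \sqsubseteq \tau$, since $\sigma$ differs from $\tau$ and has at least the same size. As $J \setminus S$ and $S^{+}$ are each non-redundant, $J'$ is non-redundant. The union defining $J'$ is disjoint, so Lemma 2 gives $|J'| \geq |J|$. The smallest size in $J'$ is $i+1$. By repeating this step, we may assume that all members of $J$ have size at least $k$.

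Suppose next that the largest size occurring in $J$ is $i+1$, with $i \geq k$. We put $T = J \cap K_C^{i+1}$ and replace $J$ by $(J \setminus T) \cup T^{-}$. The preceding argument, with the order reversed, shows that the union is disjoint and non-redundant. By Lemma 2, it has at least $|J|$ members, and their sizes all lie between $k$ and $i$. By repeating this step, we arrive at a subset of $K_C^k$ that is at least as large as the original set $J$. We conclude that $|J| \leq |K_C^k|$. □

## 4. Concluding observations

We have located the largest stratum by comparing two numbers: a variable can be added to a triplet of size $i$ in $2(m-i)$ ways, and deleted from a triplet of size $i+1$ in $i$ or $i+1$ ways. No integer lies strictly between $i$ and $i+1$, so this comparison decides every step between consecutive strata. It also provides the inequalities needed for Sperner's argument, and thereby shows that the lower bound of [8] on the largest non-redundant set at a lattice element is exact.

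Our results concern a single separating set and arbitrary non-redundant sets. They do not determine which of these sets arise during fast-closure computation, nor how many iterations that computation requires. General background on Sperner-type bounds can be found in [3].

## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Conditional independence structure and its closure: inferential rules and algorithms, Int. J. Approx. Reason. 50 (2009) 1097–1114.

[2] K.A. Baker, A generalization of Sperner's lemma, J. Comb. Theory 6 (1969) 224–225.

[3] K. Engel, Sperner Theory, Cambridge University Press, Cambridge, 1997.

[4] V. Falgas-Ravry, Sperner's problem for G-independent families, arXiv:1302.6039, 2013.

[5] N. Metropolis, G.-C. Rota, V. Strehl, N. White, Partitions into chains of a class of partially ordered sets, Proc. Am. Math. Soc. 71 (1978) 193–196.

[6] E. Sperner, Ein Satz über Untermengen einer endlichen Menge, Math. Z. 27 (1928) 544–548.

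[7] M. Studený, Complexity of structural models, in: Proceedings of the Joint Session of the 6th Prague Conference on Asymptotic Statistics and the 13th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, Prague, 1998, pp. 521–528.

[8] L.C. van der Gaag, M. Baioletti, J.H. Bolt, A lattice-based representation of independence relations for efficient closure computation, Int. J. Approx. Reason. 126 (2020) 272–289.
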